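# The Price of Intervals: Worst-Case Limits on IoU Certification for Object Detection Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifiers for object detectors enclose each network output in an interval and then bound the Intersection-over-Union (IoU) over these intervals. IoUCert solves the second step exactly, but the intervals themselves discard information. We determine how far a different box encoding can reduce this loss. Assuming exact intervals and no branching, we compare the worst-case certified deficit $1-\mathrm{IoU}$ with the true deficit as the latter tends to zero. For a single anchor, the ratio is $4$ in corner coordinates and $2$ in the centre–size coordinates of IoUCert. It is at least $2$ for every anchor-based head that either has four offsets per anchor and locally Lipschitz decoders, or decodes the two axes separately. It is at least $3/2$ for every head, and idealised heads with eight offsets per anchor approach $3/2$ on boxes of bounded aspect ratio. Finally, let the verifier bound $m$ arbitrary features of the box, chosen independently of the ground truth, and use all relations between them. For large $m$, the optimal gap between a true IoU $t\ge 1/2$ and its certificate is then $\Theta((1-t)^2/m)$.

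## 1 Introduction

An object detector localises robustly if its prediction keeps a sufficient IoU with the ground truth under every admissible perturbation. A common way to certify this is to compute an interval for each network output and to minimise the IoU over the resulting product of intervals. Cohen et al. [2] solved this minimisation exactly for intervals on the box corners. Brückner et al. [1] solved it exactly for intervals on the offsets of SSD and YOLO, which control the centre and size of the box. Their verifier, IoUCert, produces bounds about half as wide.

Both methods are optimal for the intervals they receive, so the improvement comes from the choice of coordinates. This raises the question of whether another transformation, more anchors or more offsets could give a further gain of the same kind.

We answer this question in the worst case. Suppose that every reachable prediction has IoU at least $t$ and that the output intervals are exact. Let $\rho(t)$ be the IoU that can always be certified from them. The *loss factor* $\lambda$ is the upper limit of $(1-\rho(t))/(1-t)$ as $t\to1$. Our contributions are as follows.

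- We compute $\rho$ exactly for IoUCert with a single anchor. Its loss factor is $2$, against $4$ for corners.
- We prove $\lambda\ge2$ for every anchor-based head with four offsets per anchor and locally Lipschitz decoders. For heads that decode the axes separately and can predict every box, we prove $\rho(t)\le 1/(3-2t)$, with no regularity assumption and any number of anchors and offsets.
- We show that the infimum of $\lambda$ over all heads is exactly $3/2$ on boxes of bounded aspect ratio. The lower bound holds for arbitrary decoders. The matching construction uses eight offsets per anchor and assumes that the network emits the prescribed outputs.
- We show that a verifier which also uses the relations between $m$ bounded features has optimal gap $t-\rho(t)=\Theta((1-t)^2/m)$, uniformly for $t\in[1/2,1)$ and large $m$.

All results concern single-object localisation and one bounding call, such as a node of a branch-and-bound search.

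Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the results, which Section 5 compares numerically. Sections 6 and 7 discuss their scope and conclude. The proofs are in the appendices.

## 2 Related Work

Corner intervals underlie the IoU bounds of Cohen et al. [2] and the smoothing certificates of Chiang et al. [3]. IoUCert [1] is the closest earlier work. Extreme IoU values over centre–size cells also appear in the hashing scheme of Wang et al. [4]. These works fix the coordinates and optimise within them. Earlier analyses of interval verification [5, 6] study the error that accumulates as intervals pass through layers. Our bounds persist when the output intervals are exact.

Our proofs draw on the geometry of normed spaces. Theorem 1 reduces to the Banach–Mazur distance between the four-dimensional cube and cross-polytope, determined by Kobos and Varivoda [7]. Theorem 3 applies the idea behind Grünbaum's expansion constant [8] to the classical tetrahedron in $\ell_1^3$. The decoder in Theorem 4 is the averaging projection that realises the projection constant $3/2$ of $\ell_1^4$ [9]. Theorem 5 borrows the counting argument behind the standard examples of order dimension [10] and a net argument in the style of Dudley [11].

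These constants and techniques are known. What we add is their connection to IoU certification and bounds for non-linear heads. To our knowledge, the cycle argument for competing anchors in Theorem 2 and the rate in Theorem 5 are also new.

## 3 Background

### 3.1 Boxes and IoU

Let $\mathcal B\subset\mathbb R^4$ be the set of boxes $b=[z_0,z_2]\times[z_1,z_3]$ with positive width and height. We write $|\cdot|$ for length or area, so that $\mathrm{IoU}(b,g)=|b\cap g|/|b\cup g|$. A tuple in $\mathbb R^4\setminus\mathcal B$ has IoU zero. Translating or rescaling either image axis preserves the IoU. Throughout,
$$0<t<1,\qquad T=1/t,\qquad \eta=T-1,\qquad B_t(g)=\{b:\mathrm{IoU}(b,g)\ge t\}.$$

For intervals $X,X'$, let $\|X-X'\|$ be the sum of the distances between corresponding endpoints. Put $d(X,X')=\|X-X'\|/|X\cap X'|$, with $d=\infty$ if there is no overlap. Overlapping intervals satisfy
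$$1+d(X,X')=\frac{|X\cup X'|}{|X\cap X'|}\ge\max\left(\frac{|X|}{|X'|},\frac{|X'|}{|X|}\right).\tag{1}$$
For $b=X\times Y$ and $g=X'\times Y'$, define the weighted $\ell_1$ distance
$$N_g(b)=\frac{\|X-X'\|}{|X'|}+\frac{\|Y-Y'\|}{|Y'|}.$$
Near $g$, it agrees with $1-\mathrm{IoU}$ to first order.

**Lemma 1.** *For all $b\in\mathbb R^4$ and $g\in\mathcal B$,*
$$\frac1{\mathrm{IoU}(b,g)}-1\ \ge\ d(X,X')+d(Y,Y')\ \ge\ N_g(b),\qquad \mathrm{IoU}(b,g)\ge1-N_g(b).$$

*Proof.* See Appendix A. ∎

### 3.2 Heads and Interval Certificates

Let $\Omega\subseteq\mathcal B$ be non-empty and open. A **head** on $\Omega$ consists of an encoder $E:\Omega\to\mathbb R^m$ and a decoder $D:\mathbb R^m\to\mathbb R^4$ with $D(E(b))=b$. Neither map needs to be continuous.

Any detector that can predict every box of $\Omega$ gives a head. Choose one input for each box $b$, let $E(b)$ be the raw network output on it, and let $D$ be the post-processing.

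A head is **anchor-based** if its outputs consist of a score $s_a$ and an offset vector $u_a$ for each of finitely many anchors $a$. The decoder returns $D_a(u_a)$ for the highest-scoring anchor, with ties going to the largest index. Such a head is **separable** if each $u_a$ splits into two groups, one determining the horizontal interval and the other the vertical interval. The heads in [1] are separable and have four offsets per anchor. Our lower bounds only use score values attained on actual inputs, so a score may also be computed from several logits of its anchor.

For $S\subseteq\Omega$, let $[S]$ be the smallest product of closed intervals containing $E(S)$. A bound that is sound for all outputs in these intervals is at most
$$\mathrm{cert}(S,g)=\inf_{u\in[S]}\mathrm{IoU}(D(u),g).$$
The **profile** and the **loss factor** of the head are
$$\rho(t)=\inf_{g\in\Omega}\ \inf_{\emptyset\ne S\subseteq B_t(g)\cap\Omega}\mathrm{cert}(S,g),\qquad \lambda=\limsup_{t\to1}\frac{1-\rho(t)}{1-t}.$$

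## 4 Method

### 4.1 The Centre–Size Transformation

The single-anchor head of IoUCert is $E(b)=(c_x,c_y,w,h)$. Strictly monotone changes of the individual offsets, such as the logarithms and logits of SSD and YOLO, do not affect the certificate within their range.

**Proposition 1.** *On $\mathcal B$, the centre–size head has $\rho(t)=0$ for $t\le\sqrt2-1$, and otherwise*
$$\rho(t)=\frac{I^2}{1+t^2-I^2},\qquad I=\frac{t^2+2t-1}{2t}.$$
*Its loss factor is $2$. The corner head $E(b)=(z_0,z_1,z_2,z_3)$ has loss factor $4$.*

*Proof.* See Appendix A. ∎

### 4.2 Other Coordinate Transformations

By Lemma 1, $B_t(g)$ is approximately a four-dimensional cross-polytope. Intervals on four smooth coordinates enclose it in a parallelotope. No parallelotope fits better than the centre–size one, which gives the following bound.

**Theorem 1.** *Every anchor-based head with four offsets per anchor and locally Lipschitz decoders $D_a:\mathbb R^4\to\mathbb R^4$ has $\lambda\ge2$.*

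*Proof.* See Appendix B. ∎

The decoders need not be injective, and the scores are arbitrary.

### 4.3 Additional Anchors and Offsets

Theorem 1 fixes the head before $t$ tends to $1$. A designer could instead tailor the head to $t$, place anchors much more densely than the size of $B_t(g)$, and train the losing anchors to predict helpful boxes. Each edge could also be encoded by many outputs. For separable heads, none of this improves the first-order loss.

**Theorem 2.** *Every separable anchor-based head on $\mathcal B$ satisfies*
$$\rho(t)\le\frac1{3-2t}\qquad\text{for all }t\in(0,1).$$
*On a general $\Omega$, the bound holds for all $t\ge t_\Omega$, where $t_\Omega<1$ depends only on $\Omega$. In particular, $\lambda\ge2$.*

*Proof.* See Appendix C. ∎

The proof gives each ground truth $4\times4$ neighbours, obtained by moving one edge along each axis. Whatever the scores, some anchor remains a candidate for eight neighbours of one ground truth. Any eight edges of $K_{4,4}$ contain a cycle, and the anchor cannot be accurate all the way around it.

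### 4.4 Optimal Loss Factor

Products of intervals that intersect pairwise have a common point. IoU balls lack this property, and the mismatch limits every head.

**Theorem 3.** *Every head on $\mathcal B$ satisfies*
$$\rho(t)\le\frac{4-2t}{7-5t}\quad\text{for all }t\in(0,1),\qquad\text{and}\qquad\rho(3/5)<1/2 .$$
*On a general $\Omega$, the first bound holds for $t$ sufficiently close to $1$. In particular, every head has $\lambda\ge3/2$.*

*Proof.* See Appendix D. ∎

By Theorems 1 and 2, an anchor-based head with smooth decoders can only beat the factor $2$ if it uses redundant offsets and mixes the axes. We now construct one.

Fix $R>1$, let $\Omega_R=\{b:1/R<w/h<R\}$, and write $\ell(b)=\ln(w/h)$. Divide $[-\ln R,\ln R]$ into $n$ equal parts with midpoints $\ln r_1,\dots,\ln r_n$. Anchor $a$ uses the rescaled corners $y=(z_0,r_az_1,z_2,r_az_3)$. Its score and its eight offsets are
$$s_a=-|\ell(b)-\ln r_a|,\qquad u_{a,\sigma}=\langle\sigma,y\rangle\quad(\sigma\in\{\pm1\}^4,\ \sigma_0=1).$$
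Its decoder computes $y=\frac18\sum_\sigma u_{a,\sigma}\,\sigma$ and undoes the rescaling. Every anchor recovers $b$, because $\frac18\sum_\sigma\sigma\sigma^{\top}$ is the identity.

**Theorem 4.** *On $\Omega_R$, this head satisfies*
$$\rho(t)\ge1-\left(\tfrac12+R^{1/n}e^{2\eta}\right)\eta,\qquad\text{so}\qquad\lambda\le\tfrac12+R^{1/n}.$$
*Consequently, the infimum of $\lambda$ over all heads on $\Omega_R$ is $3/2$.*

*Proof.* See Appendix E. ∎

For aspect ratios between $1/3$ and $3$, five anchors already give $\lambda<1.75$.

### 4.5 Relational Certificates

A verifier may know more than the decoder. For example, it may bound the area of the box as well as its sides, and use the fact that these quantities are related. To model this, let $E:\mathcal B\to\mathbb R^m$ be any list of features and replace the certificate by
$$\mathrm{cert}^{\mathrm{rel}}(S,g)=\inf\{\mathrm{IoU}(b,g):b\in\mathcal B,\ E(b)\in[S]\}.$$
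Let $\rho_m(t)$ be the supremum of the resulting profile over all $E$. The features may depend on $t$. They may not depend on $g$, since the single feature $\mathrm{IoU}(\cdot,g)$ would then be exact.

**Theorem 5.** *There is an absolute constant $C$ such that, for every $t\in[1/2,1)$,*
$$\frac{\eta^2}{313\,m}\ \le\ \frac1{\rho_m(t)}-\frac1t\ \le\ \frac{C\eta^2}{m}.$$
*The lower bound holds for all $m\ge1$ and the upper bound for all $m\ge C$. Thus $t-\rho_m(t)=\Theta((1-t)^2/m)$ for $m\ge C$.*

*Proof.* See Appendix F. ∎

Relations therefore remove the first-order loss, but no finite list of features gives exact certificates.

## 5 Evaluation

Table 1 evaluates the proved formulas. We report no experiments on trained networks.

**Table 1.** Worst-case certificate $\rho(t)$ and loss factor. The eight-offset row is for $\Omega_3$ with $n=20$. The other rows are for $\mathcal B$.

| Head | $t=0.90$ | $t=0.95$ | $t=0.99$ | $\lambda$ |
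|---|---|---|---|---|
| Corners | ≤ 0.640 | ≤ 0.810 | ≤ 0.961 | 4 |
| Centre–size (IoUCert) | 0.792 | 0.898 | 0.980 | 2 |
| Any separable head | ≤ 0.834 | ≤ 0.910 | ≤ 0.981 | ≥ 2 |
| Eight offsets per anchor | ≥ 0.797 | ≥ 0.911 | ≥ 0.984 | ≤ 1.56 |
| Any head | ≤ 0.880 | ≤ 0.934 | ≤ 0.986 | ≥ 3/2 |

**The standard threshold.** To be sure of certifying IoU $1/2$ in one call, the centre–size head needs a true IoU of about $0.763$. By Theorem 3, a true IoU of $0.6$ is insufficient for every head on $\mathcal B$.

**Observed tightness.** Brückner et al. [1] report bounds 50–65% narrower than those of Cohen et al., and about 52% narrower in the highest IoU ranges. This is consistent with the drop from $4$ to $2$ in Proposition 1, although they measure average widths and we measure a worst case.

## 6 Scope and Limitations

Our lower bounds are worst cases over sets of reachable predictions. Theorems 1–3 need at most eight predictions in each set. We do not claim that these sets arise from brightness or blur perturbations of a particular trained model. Branching can separate their members, and propagating a symbolic IoU condition through the network falls outside our model.

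The upper bounds assume exact intervals on the prescribed outputs. We have not shown that a network can be trained to emit the eight offsets consistently. The guarantee of Theorem 4 improves on Proposition 1 only at high IoU, and not at the threshold $1/2$. The constant $C$ in Theorem 5 is large.

The best profile at a fixed $t$ and the best loss factor with five to seven offsets per anchor remain open.

## 7 Conclusion

The coordinate transformation of IoUCert halves the worst-case first-order loss of corner intervals. No anchor-based head with separable decoders, or with four offsets per anchor and locally Lipschitz decoders, reduces it further. Redundant offsets that mix the axes bring the factor from $2$ arbitrarily close to $3/2$ on boxes of bounded aspect ratio. Going below $3/2$ requires the verifier to use more than independent output intervals.

## Appendix A: Proofs of Lemma 1 and Proposition 1

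**Lemma 1.** The inequality $d(X,X')+d(Y,Y')\ge N_g(b)$ follows from the definitions, and the first inequality is trivial if the IoU is zero. Otherwise, write $|X|=(1+\alpha)|X\cap X'|$ and $|X'|=(1+\alpha')|X\cap X'|$, and define $\beta,\beta'$ likewise for $Y,Y'$. Then $d(X,X')=\alpha+\alpha'$, $d(Y,Y')=\beta+\beta'$, and
$$1/\mathrm{IoU}(b,g)=(1+\alpha)(1+\beta)+(1+\alpha')(1+\beta')-1.$$
This lies between $1+d(X,X')+d(Y,Y')$ and $(1+d(X,X'))(1+d(Y,Y'))$. The lower estimate is the first inequality.

For the last inequality, we may assume $N_g(b)<1$. Let $N_x,N_y$ be its two summands. Then $|X\cap X'|\ge(1-N_x)|X'|>0$, so $1+d(X,X')\le1/(1-N_x)$, and likewise for $Y$. Hence $\mathrm{IoU}\ge(1-N_x)(1-N_y)\ge1-N_g(b)$. ∎

**Proposition 1.** Translations and rescalings of the axes act monotonically on each output, so we may take $g=[-\frac12,\frac12]^2$. By Lemma 1 and (1), every box in $B_t(g)$ satisfies
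$$|c_x|,|c_y|\le\eta/2,\qquad w,h\in[t,T].\tag{2}$$
Each extreme is attained by moving a single edge of $g$. Thus (2) describes $[B_t(g)]$.

For fixed $w$, the horizontal overlap is smallest at $|c_x|=\eta/2$. There it is the positive part of $i(w)=(1+w-\eta)/2$, because $1-\eta\le w\le1+\eta$ implies $i(w)\le\min(w,1)$. We have $i(t)=I$, which is non-positive exactly when $t\le\sqrt2-1$. In that case $\rho(t)=0$.

Otherwise, put $v(w)=(w,1)/i(w)$. At the extreme centres,
$$1+1/\mathrm{IoU}=\langle v(w),v(h)\rangle.$$
By Cauchy–Schwarz, the maximum is $\max_w\|v(w)\|_2^2$. Since $i(w)$ is linear in $(w,1)$, the point $v(w)$ moves monotonically along a line segment. The maximum is therefore at $w=t$ or $w=T$. As $I\le t$,
$$\|v(t)\|_2^2=(1+t^2)/I^2\ge1+T^2=\|v(T)\|_2^2.$$
This proves the formula, and expanding at $t=1$ gives $\lambda=2$.

For the corner head, Lemma 1 shows that each coordinate varies by at most $\eta$ from that of $g$, so $\rho(t)\ge1-4\eta$. Each edge can move inwards by $1-t$. Moving all four gives $\rho(t)\le(2t-1)^2$ for $t>1/2$. Hence $\lambda=4$. ∎

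## Appendix B: Proof of Theorem 1

We use the following result [7, Theorem 3.1]: *if an invertible linear image of $[-1,1]^4$ contains the unit ball of $\ell_1^4$, then it contains a point of $\ell_1$-norm at least $2$.*

**Choosing a base point.** Let $\Omega_a$ be the set of boxes $b$ for which anchor $a$ wins at $E(b)$. Fix $a$ such that $\Omega_a$ has positive outer measure. Let $A\subseteq\mathbb R^4$ be the set of offset vectors of anchor $a$ on these boxes, so that $D_a(A)=\Omega_a$.

Let $Z$ be the set where $D_a$ is not differentiable or has a singular derivative. Locally Lipschitz maps of $\mathbb R^4$ preserve null sets. By Rademacher's theorem and the area formula, $D_a(Z)$ is null. Hence $A\setminus Z$ has positive outer measure.

Lebesgue's density theorem, applied to a measurable hull, gives a point $u\in A\setminus Z$ at which $A$ has outer density one. Thus, for every open ball $U$, the set $u+sU$ meets $A$ for all sufficiently small $s>0$.

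Put $g=D_a(u)$. There is an invertible matrix $M$ such that, uniformly for bounded $v$,
$$N_g(D_a(u+sv))=s\|Mv\|_1+o(s).\tag{3}$$

**Finding a bad output.** Let $K=\{v:\|Mv\|_1\le1\}$, and let $Q=\prod_i[-q_i,q_i]$ be the smallest product of intervals containing $K$. The cited result, applied to $MQ$, gives $v^*\in Q$ with $\|Mv^*\|_1\ge2$.

Fix $\theta\in(0,1)$. For each $i$ and each sign, choose a ball $U$ whose closure lies in $\{v\in\operatorname{int}K:\pm v_i>\theta q_i\}$. For small $s=1-t$, choose a point of $A$ in each of the eight sets $u+sU$. Let $S\subseteq\Omega_a$ be the corresponding boxes. By (3) they satisfy $N_g\le s$, so $S\subseteq B_t(g)$ by Lemma 1.

The set $[S]$ contains a vector whose scores are those of one member of $S$ and whose offsets for anchor $a$ are $u+s\theta v^*$. Anchor $a$ wins at this vector. Lemma 1 and (3) give $\rho(t)\le1/(1+2\theta s+o(s))$. Thus $\lambda\ge2\theta$ for every $\theta<1$. ∎

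## Appendix C: Proof of Theorem 2

After translating and rescaling the axes, we may assume $[0,1]^2\in\Omega$. We may also assume $\rho(t)>0$.

**Step 1: A graph of ground truths.** Treat $T$ temporarily as an indeterminate. Let $\Sigma$ consist of the maps $x\mapsto Tx$ and $x\mapsto Tx+1-T$ and their inverses. They generate a group $\Gamma$ of affine maps of a line, which is solvable and hence amenable. By Følner's criterion [12], there is a finite non-empty $F\subset\Gamma$ with
$$\#\{\gamma\in F:\gamma\sigma\in F\}>\tfrac{15}{16}\,\#F\qquad\text{for each }\sigma\in\Sigma.$$
On $F\times F$, join $(\gamma,\gamma')$ to each vertex of the form $(\gamma\sigma,\gamma'\sigma')$ with $\sigma,\sigma'\in\Sigma$. This graph has average degree greater than $16(15/16)^2>14$.

Now substitute $T=1/t$ and write $J=[0,1]$. To a vertex $v=(\gamma,\gamma')$ assign
$$g_v=\gamma J\times\gamma'J,\qquad S_v=\{\gamma\sigma J\times\gamma'J,\ \ \gamma J\times\gamma'\sigma J:\sigma\in\Sigma\}.$$
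The four intervals $\sigma J$ form the set
$$\mathcal P=\{[0,T],\ [1-T,1],\ [0,t],\ [1-t,1]\},$$
so $S_v\subseteq B_t(g_v)$. The set $F$ does not depend on $t$, and all these boxes tend to $J\times J$ as $t\to1$. They therefore lie in $\Omega$ for $t\ge t_\Omega$, and for every $t$ if $\Omega=\mathcal B$.

**Step 2: An anchor that remains a candidate.** Order pairs (score, index) lexicographically, and put
$$L(v)=\max_a\Big(\min_{b\in S_v}s_a(b),\ a\Big).$$
Assign each edge to an endpoint with the larger value of $L$. There are more than seven times as many edges as vertices. Hence some vertex $v$ has at least eight neighbours $v'$ with $L(v')\le L(v)$. Let $a$ attain $L(v)$, and choose image coordinates in which $g_v=J\times J$.

Each of these neighbours has $g_{v'}=p\times q$ for its own pair $(p,q)\in\mathcal P^2$. The boxes $p\times J$ and $J\times q$ belong to both $S_v$ and $S_{v'}$. Let $X_q$ be the horizontal interval that anchor $a$ decodes from $E(J\times q)$. Let $Y_p$ be the vertical interval that it decodes from $E(p\times J)$.

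Choose a vector in $[S_{v'}]$ as follows.

- Anchor $a$ takes its score and vertical offsets from $E(p\times J)$.
- It takes its horizontal offsets from $E(J\times q)$.
- Every other anchor takes its minimum score over $S_{v'}$.

Anchor $a$ wins, since $(s_a(p\times J),a)\ge L(v)\ge L(v')$. The decoded box is $X_q\times Y_p$, so Lemma 1 gives
$$d(X_q,p)+d(Y_p,q)\le1/\rho(t)-1.\tag{4}$$

**Step 3: Summing around a cycle.** For distinct $p,p'\in\mathcal P$ and any interval $X$,
$$d(X,p)+d(X,p')\ge2(1-t).\tag{5}$$
Indeed, if $|p|=|p'|$, the sum is at least $\|p-p'\|/|p|$, which equals $2(1-t)$ or $2(1-t)/t$. If the lengths are $T$ and $t$, then (1) bounds the sum below by $T/|X|+|X|/t-2\ge2T-2\ge2(1-t)$.

View the pairs $(p,q)$ from Step 2 as edges of a bipartite graph on two copies of $\mathcal P$. It has eight vertices and at least eight edges, so it contains a cycle, say of length $k$. Sum (4) over this cycle and group the terms by $X_q$ and by $Y_p$. By (5), each of the $k$ vertices contributes at least $2(1-t)$. Hence $2k(1-t)\le k(1/\rho(t)-1)$, which is the claim. ∎

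## Appendix D: Proof of Theorem 3

Suppose that $g_1,\dots,g_4\in\Omega$ and that sets $S_j\subseteq B_t(g_j)\cap\Omega$ intersect pairwise. The products $[S_j]$ then intersect pairwise. Helly's theorem on the line, applied in each coordinate, gives a common point $u$. With $z=D(u)$,
$$\rho(t)\le\min_j\mathrm{IoU}(z,g_j).\tag{6}$$

**The general bound.** Assume again that $[0,1]^2\in\Omega$. For $\omega\in\{0,1\}^3$, let
$$b_\omega=[-\omega_1\eta,\ 1+\omega_2\eta]\times[0,\ 1+\omega_3\eta].$$
These boxes lie in $\Omega$ when $t$ is close to $1$. Boxes at adjacent vertices of the cube are nested and have IoU at least $t$.

Let the $g_j$ be the boxes at the four even vertices, and let $S_j$ consist of the three neighbours of $g_j$. Any two even vertices share a neighbour, so (6) applies.

Each of the three moving edges takes each of its two positions in exactly two of the $g_j$. Hence $\sum_j\|z-g_j\|_1\ge6\eta$ in corner coordinates. All side lengths are at most $1+2\eta$, so $N_{g_j}(z)\ge3\eta/(2+4\eta)$ for some $j$. Lemma 1 gives
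$$\rho(t)\le\frac{2+4\eta}{2+7\eta}=\frac{4-2t}{7-5t}=1-\frac{3(1-t)}{7-5t}.$$
In particular, $\lambda\ge3/2$.

**The case $t=3/5$.** Take
$$g_1=[0,25]\times[0,20],\quad g_2=[8,17]\times[0,20],\quad g_3=[0,17]\times[0,12],\quad g_4=[8,25]\times[0,12].$$
The following boxes show that the balls $B_{3/5}(g_j)$ intersect pairwise.

| Box | Ground truths | IoU values |
|---|---|---|
| $[5,20]\times[0,20]$ | $g_1,g_2$ | $0.6,\ 0.6$ |
| $[0,25]\times[0,12]$ | $g_1,g_3,g_4$ | $0.6,\ 0.68,\ 0.68$ |
| $[5,17]\times[0,15]$ | $g_2,g_3$ | $0.6,\ 0.6$ |
| $[8,20]\times[0,15]$ | $g_2,g_4$ | $0.6,\ 0.6$ |

By (6), it suffices to show that no box $z$ has IoU at least $1/2$ with all four ground truths. Suppose that $z$ does.

Intersecting $z$ with $g_1$, which contains every $g_j$, decreases none of the IoUs. Neither does extending it to contain $[8,17]\times[0,12]$. Such an extension adds the same length to a side of $z$ and to its overlap with the corresponding side of $g_j$, so it cannot increase $(|z|+|g_j|)/|z\cap g_j|$.

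We may thus assume $z=[8-x,17+x']\times[0,h]$ with $x,x'\in[0,8]$ and $h\in[12,20]$. Put $w=9+x+x'$ and $A=wh$. The conditions $3|z\cap g_j|\ge A+|g_j|$ give
$$A\ge250,\qquad27h\ge A+180,\qquad18w\ge A+42.$$
The last inequality comes from adding the conditions for $g_3$ and $g_4$. Multiplying the last two gives $A^2-264A+7560\le0$. This polynomial equals $4060$ at $A=250$ and increases from there, a contradiction. ∎

## Appendix E: Proof of Theorem 4

Let $g\in\Omega_R$ have sides $W,H$. Let $S\subseteq B_t(g)\cap\Omega_R$ and $u\in[S]$, and let $a$ be the anchor that wins at $u$. Put $\delta=(\ln R)/n$.

**The winning anchor.** By (1) and Lemma 1, $|\ell(b)-\ell(g)|\le\eta$ for all $b\in S$. The anchor nearest to $\ell(g)$ therefore has score at least $-\delta-\eta$ throughout $[S]$. The score of $a$ is at most $\eta-|\ell(g)-\ln r_a|$. Hence
$$\kappa:=\exp|\ell(g)-\ln r_a|\le R^{1/n}e^{2\eta}.$$

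**The decoded box.** In the coordinates $y$ of anchor $a$, the distance $N_g$ is a weighted $\ell_1$-norm of $y-y(g)$. Two weights equal $1/W$ and two equal $1/(r_aH)$. Call the smaller weight $\mu$, so that the larger is $\kappa\mu$.

For $b\in S$, we have $\|y(b)-y(g)\|_1\le N_g(b)/\mu\le\eta/\mu$. Thus the numbers $\Delta_\sigma=u_{a,\sigma}-\langle\sigma,y(g)\rangle$ satisfy $|\Delta_\sigma|\le\eta/\mu$.

The decoded displacement is $\frac18\sum_\sigma\Delta_\sigma\sigma$. For some vector $v$ with two entries in $\{\pm1\}$ and two in $\{\pm\kappa\}$,
$$N_g(D(u))=\frac\mu8\sum_\sigma\Delta_\sigma\langle v,\sigma\rangle\le\frac\eta8\sum_\sigma|\langle v,\sigma\rangle|.$$
The eight values $|\langle v,\sigma\rangle|$ are $0,0,2,2,2\kappa,2\kappa,2\kappa-2$ and $2\kappa+2$. Their mean is $\kappa+\frac12$. Lemma 1 now gives the bound on $\rho$, and hence on $\lambda$. Letting $n\to\infty$ and applying Theorem 3 gives the infimum $3/2$. ∎

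## Appendix F: Proof of Theorem 5

Here $0<\eta\le1$. Both directions use the identity
$$\frac1{\mathrm{IoU}(b,g)}-T=\frac{|b|+|g|-(1+T)|b\cap g|}{|b\cap g|}.\tag{7}$$

### F.1 Lower Bound

Let $r=\eta/25$ and $n=\lfloor\sqrt{2m}\rfloor+1$. Take the $n\times n$ grid in $[-r,r]^2$ with spacing $\delta=2r/(n-1)$. Then $n^2>2m$ and $\delta^2\ge2r^2/m\ge\eta^2/(313m)$.

For grid points $p$ and $q$, let $b_p$ be the square with $(z_0,z_1)=(p_1,p_2)$, and let $g_q$ be the square with $(z_2,z_3)=(1+q_2,1+q_1)$. Their areas are
$$|b_p|=\tfrac{1+T}2\big(1-2(p_1+p_2)-(p_1-p_2)^2+\delta^2\big),$$
$$|g_q|=\tfrac{1+T}2\big(1+2(q_1+q_2)-(q_1-q_2)^2\big).$$
Since $4r+4r^2\le\eta/6$, both areas are at least $(1+\eta/2)(1-\eta/6)\ge1+\eta/4\ge(1+2r)^2$. All sides are therefore at least $1+2r$, so the two prescribed corners span the intersection:
$$|b_p\cap g_q|=(1+q_2-p_1)(1+q_1-p_2).$$
Expanding gives
$$|b_p|+|g_q|-(1+T)|b_p\cap g_q|=\tfrac{1+T}2\big(\delta^2-\|p-q\|_2^2\big).$$
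By (7), $b_p\in B_t(g_q)$ whenever $p\ne q$. For $p=q$, the intersection has area $1-(p_1-p_2)^2\le1$, so $1/\mathrm{IoU}(b_p,g_p)\ge T+\delta^2$.

For each of the $m$ features, mark one grid point at which it is largest and one at which it is smallest on the boxes $b_p$. Some $p$ remains unmarked. Then $E(b_p)\in[S]$ for $S=\{b_q:q\ne p\}\subseteq B_t(g_p)$. This proves the lower bound.

### F.2 Upper Bound

Fix $0<\varepsilon\le\eta^2$. We construct $O(\eta^2/\varepsilon)$ features such that $S\subseteq B_t(g)$ and $E(b)\in[S]$ imply $1/\mathrm{IoU}(b,g)\le T+\varepsilon$. All implied constants are absolute, so taking $\varepsilon=C\eta^2/m$ proves the theorem.

**Step 1: Reduction to one cell.** Include the four centre–size features. By (2), they confine $b$ to a set $\mathcal H(g)\supseteq B_t(g)$. On an axis where $g$ has side $W$, each box of $\mathcal H(g)$ has side in $[tW,TW]$ and endpoints within $\eta W$ of those of $g$. Its overlap with $g$ on that axis is at least $IW\ge W/4$, with $I$ as in Proposition 1.

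For integers $i,j$, let $U_{ij}$ be the set of intervals $[x,x+w]$ with
$$|\ln w-i\eta|\le4\eta,\qquad|xe^{-i\eta}-j\eta|\le4\eta.$$
Call the sets $U_{ij}\times U_{kl}$ *cells*. On each axis, choose the indices so that $g$ satisfies these inequalities with $\eta$ in place of $4\eta$. Since $\ln T\le\eta$ and $e^\eta\le3$, the resulting cell contains $\mathcal H(g)$.

Distinct cells whose four indices agree modulo $9$ are disjoint. Features on the cells of one residue class can therefore be merged, by defining each merged feature cell by cell and setting it to zero elsewhere. At the cost of a factor $9^4$, it suffices to construct features for one cell.

Normalise that cell by $x\mapsto xe^{-i\eta}-j\eta$, and similarly on the other axis. Its boxes then have corners within $O(\eta)$ of those of the unit square, and sides at least $e^{-4}$. In particular, $|b\cap g|\ge c:=e^{-8}/16$ for $b\in\mathcal H(g)$.

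**Step 2: Sixteen constraints.** The horizontal overlap of $b$ and $g$ is the minimum of four expressions, each a right endpoint minus a left endpoint. Each has the form $\xi(b)+\xi'(g)$, with $\xi,\xi'$ linear in the corners. Write the vertical expressions as $\zeta(b)+\zeta'(g)$. For each of the sixteen combinations, define
$$\Psi(b)=|b|+|g|-(1+T)\big(\xi(b)+\xi'(g)\big)\big(\zeta(b)+\zeta'(g)\big).$$
Up to a term depending only on $g$, this equals $\alpha(b)+\langle P(b),Q(g)\rangle$, where
$$\alpha(b)=|b|-(1+T)\xi(b)\zeta(b),\qquad P=(\xi,\zeta),\qquad Q=-(1+T)(\zeta',\xi').$$
Each factor in $\Psi$ is at least the corresponding overlap. By (7), $\Psi(b')\le0$ for all $b'\in B_t(g)$ and all sixteen combinations. If $b\in\mathcal H(g)$ has $1/\mathrm{IoU}(b,g)>T+\varepsilon$, then the combination attaining both minima gives $\Psi(b)>c\varepsilon$.

**Step 3: The features.** For each combination, as $b$ and $g$ range over the cell, $P(b)+Q(g)$ stays in a planar square of side $O(\eta)$. Choose $O(\eta^2/\varepsilon)$ points $\nu$ such that every point of the square is within $\sqrt{2c\varepsilon}$ of one of them. For each $\nu$, include the feature
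$$f_\nu(b)=\alpha(b)-\tfrac12\|P(b)-\nu\|_2^2 ,$$
which does not depend on $g$.

Suppose that $\Psi(b)>c\varepsilon$, and choose $\nu$ within $\sqrt{2c\varepsilon}$ of $P(b)+Q(g)$. For $b'\in B_t(g)$ and $\Delta=P(b')-P(b)$,
$$\begin{aligned}f_\nu(b')-f_\nu(b)&=\Psi(b')-\Psi(b)+\langle\Delta,\nu-P(b)-Q(g)\rangle-\tfrac12\|\Delta\|_2^2\\&\le-\Psi(b)+\tfrac12\|\nu-P(b)-Q(g)\|_2^2\\&\le c\varepsilon-\Psi(b).\end{aligned}$$
The last quantity is negative and independent of $b'$. Thus $f_\nu(b)$ exceeds the supremum of $f_\nu$ over $S$, and $E(b)\notin[S]$. ∎
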